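\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\CS}{\mathrm{CS}}
\newcommand{\CA}{\mathrm{CA}}
\newcommand{\MA}{\mathrm{MA}}
\newcommand{\TA}{\mathrm{TA}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}

\title{A short analysis of approximation algorithms\\ for car-sharing problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the car-sharing problem, $n$ cars in a metric space serve $2n$ requests, exactly two per car. Luo and Spieksma proved that the better of two matching-based solutions has ratio $2$ for total travel time and $5/3$ for total latency, and ratios $7/5$ and $3/2$ when each request is dropped off where it is picked up. We give one short proof of all four guarantees, for the same algorithms. Both solutions are bounded by two sums of drop-off times in an optimal solution, and each ratio then takes one line. No case distinction on the order of the stops is needed. We also show that all four ratios are attained when ties are broken unfavourably; the original paper showed this for the three ratios other than $5/3$.
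\end{abstract}

\section{Introduction}

An instance of the car-sharing problem has $n$ cars and $2n$ requests. Car $k$ starts at a location $d_k$, and request $i$ asks for a ride from $s_i$ to $t_i$. The travel times $w(x,y)$ form a metric, in which distance zero is allowed. Every car must receive exactly two requests, and it may carry both at once. There are two objectives.

\begin{itemize}
\item \textbf{Total travel time.} In $\CS_{sum}$, each car pays the time of its last drop-off.
\item \textbf{Total latency.} In $\CS_{lat}$, each car pays the sum of its two drop-off times.
\end{itemize}
The special cases with $s_i=t_i$ for all $i$ are called $\CS_{sum,s=t}$ and $\CS_{lat,s=t}$.

\paragraph*{Motivation}
Luo and Spieksma~\cite{LS} analyse a match and assign algorithm MA, a transportation algorithm TA, and the combined algorithm CA that returns the better of the two solutions. They treat the four problems by separate calculations. Once a car has made its first pick-up, it can visit the remaining stops in three orders, and their analysis goes through these orders three times, estimating routes leg by leg~\cite[Appendices A.1--A.3]{LS}. The longest of these calculations gives the ratio $5/3$~\cite[Lemma~9]{LS}. Our aim is a proof that needs none of them.

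\paragraph*{Related work}
Bei and Zhang~\cite{BZ} introduced $\CS_{sum}$, proved it NP-hard, and obtained ratio $2.5$. The algorithms MA and TA, and the idea of combining them, originate in work of Goossens, Polyakovskiy, Spieksma and Woeginger~\cite{GPSW} on the two-to-one assignment problem. A later journal article by Luo and Spieksma~\cite{LS22} also treats larger capacities and different speeds. For travel time with larger capacities, see further Luo, Agarwal, Das and Guo~\cite{LADG} and Zhao, Xiao and Su~\cite{ZXS}. Our comparisons and numbered references concern the arXiv text~\cite{LS}, which has the simplest earlier proof known to us. We have not examined the proofs in~\cite{LS22}.

\paragraph*{Our results}
We prove the ratios in Table~\ref{tab:results}. The last column is the main result of~\cite{LS} (Theorems 7, 8, 10 and 11 there). The tightness of $5/3$ is not shown in~\cite{LS}.

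\begin{table}[ht]
\centering
\begin{tabular}{lcccl}
\toprule
Problem & MA & TA & CA & \\
\midrule
$\CS_{sum}$     & $2$   & $3$ & $2$   & (Theorem~\ref{thm:general})\\
$\CS_{lat}$     & $2$   & $2$ & $5/3$ & (Theorem~\ref{thm:general})\\
$\CS_{sum,s=t}$ & $3/2$ & $3$ & $7/5$ & (Theorem~\ref{thm:special})\\
$\CS_{lat,s=t}$ & $2$   & $2$ & $3/2$ & (Theorem~\ref{thm:special})\\
\bottomrule
\end{tabular}
\caption{Worst-case ratios, each algorithm being run for the objective in question. The bounds hold however ties are broken, and each is attained for some choice of ties (Section~\ref{sec:tight}).}
\label{tab:results}
\end{table}

The simplification rests on one observation, which we describe for latency. Suppose that a car in an optimal solution picks up $i$ before $j$ and drops them off at times $T_i$ and $T_j$. The usual bound for MA is the average of this route and the best route that picks up $j$ first. We replace the latter by a wasteful route of the kind that TA uses: serve $j$, return to the start, and serve $i$. Its latency is at most $3T_j+T_i$. For TA we use the same kind of route \emph{in the opposite order}, with latency at most $3T_i+T_j$. So the car contributes at most
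\[
(T_i+T_j)+(3T_j+T_i)+(3T_i+T_j)=5(T_i+T_j)
\]
to the bound on $2\MA+\TA$, whatever its optimal route looks like. This gives $5/3$.

Several ingredients are taken from~\cite{LS} and proved again here. Lemmas~\ref{lem:ma} and~\ref{lem:ta} condense Lemmas 1--4 of that paper, including its averaging over cycles. The weights with which MA and TA are combined are the same, and the worst-case instances are adapted from its figures. The elementary comparison of a direct ride with an optimal route appears in~\cite[Appendix~C]{LS} for TA alone. Our contribution is to apply it to both algorithms, in opposite orders.

\section{Preliminaries}

\textbf{Notation.}
We write $w(x_1,\dots,x_m)$ for the length of the walk through $x_1,\dots,x_m$. A \emph{route} for requests $i,j$ starts at time $0$ and visits their four stops, each pick-up before the corresponding drop-off. Set $\alpha=1$ for travel time and $\alpha=2$ for latency. Under either objective, a route with drop-off times $\tau\le\tau'$ has \emph{value}
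\[
\alpha\tau+(\tau'-\tau).
\]
Let $v_{ij}$ be the least value of a route for $i,j$ that starts at $s_i$ by picking up $i$. Delaying both drop-offs by $x$ adds $\alpha x$ to the value. Hence the best route of car $k$ that picks up $i$ first has value
\[
f(k,i,j)=\alpha\,w(d_k,s_i)+v_{ij},
\]
and its best route overall has value $\val(k,\{i,j\})=\min\{f(k,i,j),f(k,j,i)\}$.

An \emph{allocation} $M$ is a set of triples $(k,i,j)$ containing every car and every request once. Its value is $\sum_{M}\val(k,\{i,j\})$, which does not depend on the order of $i$ and $j$ in the triples. The least value of an allocation is $\OPT$.

\medskip\noindent\textbf{Paper outline.}
Section~\ref{sec:alg} recalls the algorithms and proves one lemma for each. Section~\ref{sec:results} derives the ratios and then shows that they are attained.

\section{Algorithms}\label{sec:alg}

We use $\MA$, $\TA$ and $\CA$ also for the values of the allocations returned, so that $\CA=\min\{\MA,\TA\}$. In~\cite{LS}, $v$ is called $u$ when $\alpha=1$ and $\mu$ when $\alpha=2$, and the combined algorithm is written $\CA(1,u)$ and $\CA(2,\mu)$, respectively.

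\subsection{The match and assign algorithm}

\begin{quote}
\textbf{Algorithm MA.}
\begin{enumerate}
\item Compute a minimum weight perfect matching $P$ of the requests, where the pair $\{i,j\}$ weighs $v_{ij}+v_{ji}$.
\item Return a minimum weight perfect matching between the cars and the pairs in $P$, with weights $\val(k,\{i,j\})$.
\end{enumerate}
\end{quote}
In~\cite{LS}, the weights of step 1 are halved, and $(v_{ij}+v_{ji})/2$ is subtracted from the weights of step 2. Neither change affects which matchings are optimal.

\begin{lemma}\label{lem:ma}
Every allocation $M$ satisfies $2\MA\le\sum_{M}\bigl(f(k,i,j)+f(k,j,i)\bigr)$.
\end{lemma}

\begin{proof}
For each request $r$, draw an edge from its car $k$ in $M$ to its pair $\{r,r'\}$ in $P$, of length $f(k,r,r')\ge\val(k,\{r,r'\})$. This bipartite multigraph is $2$-regular, so alternate edges along its cycles form two perfect matchings. By step 2, each has length at least $\MA$. Adding up all lengths gives
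\[
2\MA\le\sum_{(k,i,j)\in M}\alpha\bigl(w(d_k,s_i)+w(d_k,s_j)\bigr)+\sum_{\{r,r'\}\in P}(v_{rr'}+v_{r'r}).
\]
By step 1, the last sum is at most $\sum_M(v_{ij}+v_{ji})$.
\end{proof}

\subsection{The transportation algorithm}

If car $k$ serves $i$, returns to $d_k$, and then serves $j$, the value of its trip is
\[
g(k,i,j)=\bigl[\alpha\,w(d_k,s_i,t_i)+w(t_i,d_k)\bigr]+\bigl[w(d_k,s_j,t_j)\bigr].
\]
Skipping the return to $d_k$ delays no drop-off, so
\begin{equation}\label{eq:fg}
f(k,i,j)\le g(k,i,j).
\end{equation}

\begin{quote}
\textbf{Algorithm TA.} Return an allocation $M$ that minimizes $\sum_M g(k,i,j)$. To find it, compute a minimum weight perfect matching between the requests and two copies of every car, using the first bracket as the weight for one copy and the second bracket for the other.
\end{quote}

\begin{lemma}\label{lem:ta}
Every allocation $M$ satisfies $\TA\le\sum_M g(k,i,j)$.
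\end{lemma}

\begin{proof}
By~\eqref{eq:fg} this holds for the allocation returned, which minimizes the right side.
\end{proof}

\noindent\textbf{Remark.}
Each of the three matchings can be computed in $O(n^3)$ time~\cite{Gabow}.

\section{Approximation results}\label{sec:results}

Fix an optimal allocation $M^*$ and a best route for each of its cars. Write each triple $(k,i,j)\in M^*$ so that $i$ is picked up first; either request may be dropped off first. Then $\OPT=\sum_{M^*}f(k,i,j)$. Let $T_r$ be the time at which request $r$ is dropped off, and put
\[
A=\sum_{(k,i,j)\in M^*}T_i,\qquad B=\sum_{(k,i,j)\in M^*}T_j .
\]
For travel time we have $A,B\le\OPT$, and for latency we have $A+B=\OPT$.

\subsection{Approximation results for $\CS_{sum}$ and $\CS_{lat}$}

\begin{lemma}\label{lem:key}
$\TA\le(\alpha+1)A+B$ \ and \ $2\MA\le\OPT+(\alpha+1)B+A$.
\end{lemma}

\begin{proof}
Let $(k,i,j)\in M^*$ and $r\in\{i,j\}$. Car $k$ gets from $d_k$ via $s_r$ to $t_r$ within time $T_r$, so
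$w(t_r,d_k)\le w(d_k,s_r,t_r)\le T_r$. Together with~\eqref{eq:fg}, this gives
\[
g(k,i,j)\le(\alpha+1)T_i+T_j,\qquad f(k,j,i)\le g(k,j,i)\le(\alpha+1)T_j+T_i .
\]
Sum over $M^*$, and insert the first bound into Lemma~\ref{lem:ta} and the second into Lemma~\ref{lem:ma}.
\end{proof}

\begin{theorem}\label{thm:general}
$\CA\le2\,\OPT$ for $\CS_{sum}$, and $\CA\le\frac53\OPT$ for $\CS_{lat}$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:key} gives
\begin{align*}
\alpha=1:\quad&2\CA\le2\MA\le\OPT+2B+A\le4\,\OPT,\\
\alpha=2:\quad&3\CA\le2\MA+\TA\le(\OPT+3B+A)+(3A+B)=5\,\OPT.\qedhere
\end{align*}
\end{proof}

\subsection{Approximation results for $\CS_{sum,s=t}$ and $\CS_{lat,s=t}$}

In the special cases, one sign in Lemma~\ref{lem:key} changes.

\begin{theorem}\label{thm:special}
$\CA\le\frac75\OPT$ for $\CS_{sum,s=t}$, and $\CA\le\frac32\OPT$ for $\CS_{lat,s=t}$.
\end{theorem}

\begin{proof}
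We may assume that each request is dropped off as soon as it is picked up, since this delays no drop-off. For $(k,i,j)\in M^*$ we then have $T_j-T_i=w(s_i,s_j)\ge0$. In particular, $B=\OPT$ when $\alpha=1$. The route $d_k,s_j,s_i$ shows that $f(k,j,i)\le\alpha T_j+(T_j-T_i)$, so Lemma~\ref{lem:ma} gives
\begin{equation}\label{eq:special}
2\MA\le\OPT+(\alpha+1)B-A.
\end{equation}
With the bound on $\TA$ from Lemma~\ref{lem:key}, we obtain
\begin{align*}
\alpha=1:\quad&5\CA\le4\MA+\TA\le2(\OPT+2B-A)+(2A+B)=7\,\OPT,\\
\alpha=2:\quad&4\CA\le2\MA+2\TA\le(\OPT+3B-A)+2(3A+B)=6\,\OPT.\qedhere
\end{align*}
\end{proof}

This completes the proof of the four guarantees.

\subsection{Worst-case instances}\label{sec:tight}

\begin{theorem}\label{thm:tight}
Each of the four bounds in Theorems~\ref{thm:general} and~\ref{thm:special} holds with equality for some instance with $\OPT>0$ and some choice among the minimum weight matchings.
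\end{theorem}

We assemble the instances from three blocks $L$, $X$ and $Y$, which use the two metrics in Figure~\ref{fig:blocks}. Blocks $L$ and $X$ are adapted from~\cite[Figures 2 and 3]{LS}. Block $Y$ consists of two copies of~\cite[Figure~1]{LS}, joined at the location of the cars.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[p/.style={circle,draw,fill=white,inner sep=2.5pt},
                    c/.style={rectangle,draw,fill=gray!50,inner sep=3.5pt}]
\draw (0,0)--(3,0);
\node[c,label=below:{$-1$}] at (0,0) {};
\node[p,label=below:{$0$}] at (1.5,0) {};
\node[c,label=below:{$1$}] at (3,0) {};
\draw (7,0)--(5.7,0.75)--(5.7,-0.75)--(7,0)--(8.3,0.75)--(8.3,-0.75)--cycle;
\node[c,label=below:{$o$}] at (7,0) {};
\node[p] at (5.7,0.75) {}; \node[p] at (5.7,-0.75) {};
\node[p] at (8.3,0.75) {}; \node[p] at (8.3,-0.75) {};
\end{tikzpicture}
\caption{The shortest-path metrics of $L$ (left) and of $X$ and $Y$ (right). All edges have length $1$. Cars start at the squares.}
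\label{fig:blocks}
\end{figure}

\begin{proof}
\emph{Block $L$} has cars at $-1$ and $1$, and requests with $s_i=t_i$ at $-1,0,0,1$. Each car must move, and each can serve the request at its own location and one at $0$ with value $1$. So $\OPT=2$. All pairings of the requests have equal weight, so MA may pair $-1$ with $1$ and $0$ with $0$. Then $\MA=2+\alpha$.

\emph{Blocks $X$ and $Y$} have four cars at $o$. For an outer vertex $x$, call a request from $x$ to $x$ \emph{short} and a request from $o$ to $x$ \emph{long}. For each of the four outer vertices, $X$ has two short requests, and $Y$ has one short and one long request. In both blocks
\[
\val(k,\{i,j\})=\alpha+w(t_i,t_j),
\]
because no drop-off occurs before time $1$ and the walk $o,t_i,t_j$ serves both requests. So $\OPT=4\alpha$. The function $g$ is constant, so TA may give every car one request from each triangle. Then $\TA=4\alpha+8$.

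On $Y$, algorithm MA may pair long with long and short with short inside each triangle, which gives $\MA=4\alpha+4$. To see that this pairing has minimum weight, give long requests the price $\alpha+1$ and short requests the price $1$. Two long requests weigh $2\alpha+2w(t_i,t_j)$ and two short ones weigh $2w(t_i,t_j)$, where $w(t_i,t_j)\ge1$. If $i$ is long and $j$ is short, then $v_{ij}\ge\alpha$ and $v_{ji}\ge w(s_j,o,t_i)=2$. Thus every pair weighs at least the sum of its prices, with equality for the chosen pairs.

Now place several blocks at a large distance $\Lambda$ from one another. An allocation or matching that mixes blocks costs at least $\Lambda$. Hence the optimum and both algorithms treat the blocks separately, and their values add. On each block we use the values found above, and otherwise the trivial bounds $\MA,\TA\ge\OPT$. This yields:
\begin{center}
\begin{tabular}{llcccc}
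\toprule
Problem & Instance & $\OPT$ & $\MA\ge$ & $\TA\ge$ & $\CA/\OPT\ge$\\
\midrule
$\CS_{sum}$     & $Y$                       & $4$  & $8$  & $12$ & $2$\\
$\CS_{lat}$     & $Y$ and $2$ copies of $L$ & $12$ & $20$ & $20$ & $5/3$\\
$\CS_{sum,s=t}$ & $X$ and $8$ copies of $L$ & $20$ & $28$ & $28$ & $7/5$\\
$\CS_{lat,s=t}$ & $X$ and $4$ copies of $L$ & $16$ & $24$ & $24$ & $3/2$\\
\bottomrule
\end{tabular}
\end{center}
By Theorems~\ref{thm:general} and~\ref{thm:special}, the last column holds with equality.
\end{proof}

\noindent\textbf{Remark.}
The other columns of Table~\ref{tab:results} follow as well. The bounds for MA, and the bound $3$ for TA, can be read off from Lemma~\ref{lem:key} and~\eqref{eq:special}. For latency, Lemma~\ref{lem:ta} applied to the reversed triples of $M^*$ gives $\TA\le3B+A$, and averaging with $\TA\le3A+B$ gives $\TA\le2\,\OPT$. Block $X$ attains all the ratios of TA. Block $Y$ attains the ratio of MA for $\CS_{sum}$, and block $L$ attains the other three.

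\section{Conclusions}

The four guarantees for the combined algorithm depend on an optimal solution only through its value and the two sums $A$ and $B$. Sending the reversed route of MA through the car's starting point removes all case distinctions, and Theorem~\ref{thm:tight} shows that this detour loses nothing in the worst case. Better ratios therefore require a different algorithm, or at least a rule for breaking ties.

We have not revisited the side results of~\cite{LS}, which evaluate an algorithm under the other objective or extend TA to other capacities, speeds and numbers of requests.

\begin{thebibliography}{9}

\bibitem{BZ}
X.~Bei and S.~Zhang.
Algorithms for trip-vehicle assignment in ride-sharing.
In \emph{Proceedings of the 32nd AAAI Conference on Artificial Intelligence}, 2018.

\bibitem{Gabow}
H.~N. Gabow.
Data structures for weighted matching and nearest common ancestors with linking.
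In \emph{Proceedings of the 1st ACM-SIAM Symposium on Discrete Algorithms}, pages 434--443, 1990.

\bibitem{GPSW}
D.~Goossens, S.~Polyakovskiy, F.~C.~R. Spieksma, and G.~J. Woeginger.
Between a rock and a hard place: the two-to-one assignment problem.
\emph{Mathematical Methods of Operations Research}, 76(2):223--237, 2012.

\bibitem{LADG}
K.~Luo, C.~Agarwal, S.~Das, and X.~Guo.
The multi-vehicle ride-sharing problem.
In \emph{Proceedings of the 15th ACM International Conference on Web Search and Data Mining}, 2022.

\bibitem{LS}
K.~Luo and F.~C.~R. Spieksma.
Approximation algorithms for car-sharing problems.
arXiv:2007.03057, 2020.

\bibitem{LS22}
K.~Luo and F.~C.~R. Spieksma.
Minimizing travel time and latency in multi-capacity ride-sharing problems.
\emph{Algorithms}, 15(2):30, 2022.

\bibitem{ZXS}
J.~Zhao, M.~Xiao, and Y.~Su.
Improved algorithms for trip-vehicle assignment in ride-sharing.
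In \emph{Proceedings of the AAAI Conference on Artificial Intelligence}, 2026.

\end{thebibliography}

\end{document}
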